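# Frugal Streaming for Quantiles of Arbitrary Distributions: One memory gives near-optimal accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that tracks a quantile for each of many groups can afford about one word per group. For i.i.d. streams over $\{1,\dots,N\}$, the one-word algorithm of Ma, Muthukrishnan and Sandler has a rank error bound of about $\sqrt\delta$, where $\delta$ is the largest probability of a single value. Its convergence time is linear in the distance to the quantile.

We remove both dependences. Our algorithm has $N+\tilde O(\epsilon^{-2})$ states per group and achieves rank error $\epsilon$ on *every* distribution. One word therefore gives error $\tilde O(N^{-1/2})$, which we prove optimal up to logarithmic factors. For $\epsilon\ge N^{-1/2+o(1)}$, one word and $\tilde O(\epsilon^{-2})$ items suffice, and this number of items is nearly optimal even with unlimited memory. The groups share $\mathrm{polylog}\,N$ read-only random bits. Without shared randomness, one word and one bit give error $\tilde O(N^{-1/3})$ on every distribution.

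## 1 Introduction

A network monitor may need the median flow size of every source address, and an online service may need a latency percentile for every user. With so many groups, the memory available to one group is about the size of one stream item. Ma, Muthukrishnan and Sandler [1] named this regime *frugal streaming*. Their algorithm Frugal-1U stores only its estimate and moves it by unit steps towards arriving items.

They give two theorems for the median of an i.i.d. stream. Let $\delta$ be the largest probability of one value, $M$ the initial distance to the median, and $\beta$ the failure probability. The estimate comes within rank $\delta$ of the median at least once in $M|\log\beta|/\delta$ steps. If started at the median, it has rank error at most $2\sqrt{\delta\ln(t/\beta)}$ after $t$ steps.

A sharper analysis cannot remove $\delta$ or $M$. Unit steps need time $M$ to arrive, and a few frequent values cause constant error forever. Keeping a counter beside a candidate value solves both problems, but takes on the order of $N/\epsilon$ states for error $\epsilon$. Within one word, this again gives only constant error.

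We show that the costs of the domain and of the accuracy add rather than multiply. Here $\tilde O$ hides powers of $\log N$.

- We give an algorithm with $N+\tilde O(\epsilon^{-2})$ states and rank error $\epsilon$ for every distribution and every quantile. It converges in $\tilde O(\epsilon^{-2-\eta})$ items, for any fixed $\eta>0$. When $\epsilon\ge N^{-1/2+o(1)}$, it can converge in $\tilde O(\epsilon^{-2})$ items with $N+o(N)$ states (Theorem 1 and Corollary 1). It also recovers from any state after the distribution changes (Theorem 2).
- We prove that every algorithm needs $\Omega(N+\epsilon^{-2})$ states and $\Omega(\epsilon^{-2})$ items (Theorem 3). So the best error achievable with one word is $N^{-1/2}$, up to logarithmic factors.
- The algorithm above uses hash functions shared by all groups. With only the fresh coins used in [1], we obtain $N+\tilde O(\epsilon^{-3})$ states at constant failure probability (Theorem 4).

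Section 2 fixes the model. Section 3 describes the algorithm, Section 4 analyzes it, and Section 5 gives variants. Section 6 discusses earlier work and the ideas we borrow, and Section 7 concludes.

## 2 Background and Notations

Items are drawn independently from an unknown distribution $p$ on $\{1,\dots,N\}$. Write $F(x)=\Pr[X<x]$ and $\delta=\max_x p(x)$. For a fixed target $\phi\in(0,1)$, a value $x$ is an *$\epsilon$-quantile*, or has rank error at most $\epsilon$, if
$$F(x)\le\phi+\epsilon\quad\text{and}\quad F(x)+p(x)\ge\phi-\epsilon .$$
This implies $|F(x)-\phi|\le\epsilon+\delta$. The quantity $|F(x)-\phi|$ is the error measure of [1], in which a term of order $\delta$ is unavoidable.

**Example 2.1.** Let $p$ be uniform on $\{1,2,3\}$ and let $\phi=1/2$. The stationary law of Frugal-1U is $(1/4,1/2,1/4)$. Its rank error is $1/6$ half of the time, however large the word is.

An algorithm is a finite-state machine with no clock. Its next state is a random function of its current state and the new item, and its estimate is a function of its state. One unit of memory holds $N$ states. As in [1], a group is not charged for fresh coins, for temporary values within one update, or for constants common to all groups. By *shared randomness* we mean common constants drawn once at random, independently of the stream.

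Let $n=\lceil\log_2N\rceil$, and identify a value $x$ with the $n$-bit expansion of $x-1$. A *node* $v$ is a string of length $|v|\le n$, also viewed as the set of values having that prefix. Its $j$-th bit is $v_j$, its prefix of length $j$ is $v_{\le j}$, and its children are $v0$ and $v1$. Let $A(v)$ be the mass of the values to the left of $v$. Call $v$ *valid* if
$$A(v)\le\phi+\epsilon/2\quad\text{and}\quad A(v)+p(v)\ge\phi-\epsilon/2 .$$

Our upper bounds assume $1/N\le\epsilon\le\beta\le1/4$. Geometric variables take values in $\{1,2,\dots\}$ unless stated otherwise.

## 3 Frugal Streaming Algorithm

The algorithm is a binary search that never stores its current node. It visits only nodes of mass $\Omega(\epsilon)$. About $\log(1/\epsilon)$ hash bits identify such a node, and its actual bits can be read back from the stream. Choosing a child takes a counter of about $\log(1/\epsilon)$ bits, and equally many scratch bits to recognize the ancestors of the node. We borrow those scratch bits from the low end of the counter. The hashed name is built in $k$ stages, which serve to make reading back fast.

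The parameters are an integer $1\le k\le n+1$ and a slack $B\ge n^3$. Put
$$\ell=\lceil\log_2(4/\epsilon)\rceil,\qquad \ell_0=0,\qquad \ell_s=\lceil2^{s-k}\ell\rceil\ \ (1\le s\le k),\qquad \mu_s=2^{-\ell_s}.$$
Let $\sigma=\lceil\log_2(40B)\rceil$. Let $L$ be the least positive integer with $2^L\ge10^6B^2n(L+1)/\epsilon$, and let $L^*=L+\lceil\log_2(1/\beta)\rceil$. Let $m$ be the least odd integer above $c_1\log(NB)$, for a large constant $c_1$. Then
$$\epsilon/8<\mu_k\le\epsilon/4,\qquad \ell_s\le2\ell_{s-1}\ \ (s\ge2),\qquad \ell+\sigma\le L,\qquad L^*=O(n+\log B),$$
$$2^L\le\epsilon^{-1}B^{O(1)},\qquad 2^{L^*}\le(\beta\epsilon)^{-1}B^{O(1)}\le\epsilon^{-2}B^{O(1)}.$$

### 3.1 Naming a Node with Few Bits

**Mass test.** For $\theta\le1$, the procedure $\mathrm{Heavy}(D,\theta)$ runs $m$ trials and answers yes if most succeed. A trial reads items until one lies in $D$, which is a success, but gives up with probability $\theta$ after each miss. A call reads at most $m/\theta$ items in expectation.

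With $q=p(D)$, a trial succeeds with probability $q/(q+(1-q)\theta)$. This is at least $2/3$ if $q\ge2\theta$, and at most $1/4$ if $q\le\theta/4$. The call is *faulty* if it answers no in the first case or yes in the second. By Hoeffding's inequality, this has probability at most $e^{-m/18}$.

**Fetching.** A set $D$ is an *$s$-handle* for a node $u$ if
$$u\subseteq D,\qquad p(u)\ge\mu_s/5,\qquad p(D\setminus u)\le\mu_s/40 .$$
To *fetch* a Boolean function $f(u)$, call $\mathrm{Heavy}(\{x\in D:f(x_{\le|u|})=1\},\mu_s/10)$. Unless the call is faulty, it answers yes exactly when $f(u)=1$. Strings are fetched one bit at a time.

**Fingerprints.** A *table* consists of functions $h_{s,d}:\{0,1\}^d\to\{0,1\}^{L^*}$ for $1\le s\le k$ and $0\le d<n$. In a *random table* these functions are drawn independently, each from a pairwise independent family with uniform values. Each takes $O(n+L^*)$ bits to describe.

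Stage $s$ works inside a set $E_{s-1}$, where $E_0$ is the whole domain. Let $|v|=d$ and $\ell_{s-1}\le\lambda\le L^*$. The stage-$s$ *fingerprint* of $v$ at level $\lambda$ is the first $\lambda-\ell_{s-1}$ bits of $h_{s,d}(v)$. Its *bucket* and *noise* are
$$G(v,s,\lambda)=\{x\in E_{s-1}: h_{s,d}(x_{\le d})\text{ begins with this fingerprint}\},$$
$$\nu(v,s,\lambda)=p\big(G(v,s,\lambda)\setminus v\big).$$

**Records.** Record $s$ describes a node $u_s$. It holds the depth $d_s=|u_s|$, the fingerprint of $u_s$ at level $\ell_s+\sigma$, and a bit $b_s$. It defines
$$G_s=G(u_s,s,\ell_s+\sigma),\qquad E_s=\{x\in G_s:x_{d_s+1}=b_s\}.$$
Membership in these sets can be decided from records $1,\dots,s$ and the table.

**Checking.** The procedure $\mathrm{Check}(v,s,\Lambda)$ goes through the levels $\ell_{s-1}\le\lambda\le\Lambda$ with $B2^{-\lambda}<1$. At each level it fetches the fingerprint of $v$. Then, for each $1\le j\le|v|$, it fetches $v_j$ and calls
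$$\mathrm{Heavy}\big(\{x\in G(v,s,\lambda):x_j\ne v_j\},\ B2^{-\lambda}/(2n)\big).$$
An answer yes to this call *aborts* the search.

The procedure $\mathrm{Record}(v,s)$ runs $\mathrm{Check}(v,s,L)$ and fetches the fingerprint of $v$ at level $\ell_s+\sigma$. Only then does it overwrite record $s$, so that $u_s=v$.

### 3.2 The Search

The algorithm has $R$ read-only tables. In the code below, only the depth of $v$ is stored explicitly.

**Algorithm 1: one attempt**

```
 1  choose one of the R tables uniformly; v = root; s = 1
 2  loop
 3      Record(v, s)
 4      b = Compare(v); b_s = b; s0 = s
 5      if |v| = n-1, go to line 10
 6      while Heavy(E_s, mu_s) answers no
 7          if s = k, go to line 10
 8          s = s+1; Record(v, s); b_s = b
 9      v = vb
10  erase the records after s0; Check(v, s0, L*)
11  read items until an item x lies in G(v, s0, L*)
12  output the least value in the node (first |v| bits of x)b, capped at N
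```

In line 3, the node $v$ is fetched using the old set $E_s$ as a handle. The root needs no fetching. In lines 8 and 10 the handle is $G_{s_0}$.

The full algorithm, **Frugal-Hash**, has $N$ *output states*, one for each estimate, and some *working states*, whose estimate is arbitrary. It repeats attempts until one produces an output, and then rests in that output state. There are two kinds of restart, each of which begins a new attempt.

- *Timeout.* After each item, a working state restarts with probability $1/(160T_0)$, where $T_0$ is given by Lemma 5.
- *Refresh.* After each item, any state restarts with probability $\gamma\ge0$.

### 3.3 Comparing with the Target

$\mathrm{Compare}(v)$ should return 1 if $A(v1)<\phi-\epsilon/2$, and 0 if $A(v1)>\phi+\epsilon/2$. A call violating this is *faulty*. A call that is not faulty selects a valid child of a valid node.

Let $d=|v|$ and $J=\{j<d:v_{j+1}=1\}\cup\{d\}$. Then
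$$A(v1)=\sum_{j\in J}p(v_{\le j}0).\tag{1}$$
For $0\le j\le d$, let $s(j)$ be the least $r$ with $d_r\ge j$. With $r=s(j)$, define
$$D(j,\ell_{r-1})=\{x\in E_{r-1}:x_{j+1}=0\},$$
$$D(j,\lambda)=\{x\in G(v_{\le j},r,\lambda-1)\setminus G(v_{\le j},r,\lambda):x_{j+1}=0\}\qquad(\ell_{r-1}<\lambda\le L).$$
Give the first set sign $+$ and the others sign $-$. The signed masses telescope to an approximation of $p(v_{\le j}0)$. A set that needs a long fingerprint has small mass, so it can be sampled rarely and with a coarse counter.

**Algorithm 2: one vote.** Put $K=2^L$, $Q=n(L+1)+1$ and $T_1=80QK/\epsilon$. Start with $C=0$ and repeat the following round.

1. Discard one item. Choose uniformly among $Q$ options: a special option, and the pairs $(j,\lambda)$ with $0\le j<n$ and $0\le\lambda\le L$.
2. For the special option, subtract 1 from $C$ with probability $\phi$.
3. For a pair with $j\le d$ and $\lambda\ge\ell_{s(j)-1}$, do the following with probability $4^{-\lambda}$.
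   - Round $C$ at random to an adjacent multiple of $2^\lambda$, preserving its mean.
   - Using the handle $G_{s(j)}$, fetch the stage-$s(j)$ fingerprint of $v_{\le j}$ at level $\lambda$.
   - Decide whether $j\in J$. For $j<d$, the bit $v_{j+1}$ is fetched if $j<d_{s(j)}$ and equals $b_{s(j)}$ otherwise.
   - If $j\in J$, read items, stopping after each with probability $2^{-\lambda}$. For each item in $D(j,\lambda)$, add $\pm2^\lambda$ to $C$ according to the sign of that set, clipping at $\pm K$.
4. Stop if $|C|=K$. Otherwise stop with probability $1/T_1$.

The vote is 0 if the final $C$ is positive, and 1 otherwise. $\mathrm{Compare}$ returns the majority of $m$ votes.

## 4 Analysis

### 4.1 Memory

**Lemma 1.** *Frugal-Hash has $W\le R\,\epsilon^{-2}B^{O(k)}$ working states.*

*Proof.* The table index has $R$ values. The program position, loop indices and vote tallies are a constant number of variables, each with $B^{O(1)}$ values. Record $r$ has $\ell_r-\ell_{r-1}+\sigma$ fingerprint bits, so records $1,\dots,s$ together have $2^{\ell_s}B^{O(s)}$ values.

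Before line 10, the remaining storage is one of the following:

- a fingerprint of at most $L$ bits;
- a counter in $[-K,K]$;
- a multiple of $2^\lambda$ in $[-K,K]$, together with a fingerprint of at most $\lambda$ bits.

Each case has at most $3\cdot2^L$ values. This gives $R\,2^{\ell+L}B^{O(k)}$ states.

From line 10 on, record $s_0$ already holds the initial bits of every fingerprint needed. At most $L^*-\ell_{s_0}-\sigma$ further bits are stored, giving $R\,2^{L^*}B^{O(k)}$ states. Both $2^{\ell+L}$ and $2^{L^*}$ are at most $\epsilon^{-2}B^{O(1)}$. ∎

### 4.2 Approaching Speed

We first study one attempt, with a fixed table and no restarts. Its *corrected run* is obtained by reversing the answer of every faulty call of Heavy. The real and corrected runs agree until the first such call.

**Lemma 2.** *In the corrected run every fetch is correct, and the following hold.*

*(a) In stage $s$, we have $p(E_r)\le2\mu_r$ for $0\le r<s$, and $u_rb_r\subseteq E_r$ for $1\le r<s$.*

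*(b) When $\mathrm{Compare}(v)$ is called, each $j\le|v|$, with $r=s(j)$, satisfies $v_{\le j}\subseteq E_{r-1}$ and $\nu(v_{\le j},r,\lambda)\le B2^{-\lambda}$ for $\ell_{r-1}\le\lambda\le L$.*

*(c) The current node always has $p(v)>\epsilon/40$. At line 11, the bucket contains $v$ and has noise at most $B2^{-L^*}$, and $vb$ is a leaf or has mass at most $\epsilon/2$.*

*Proof.* Suppose $\mathrm{Check}(v,s,\Lambda)$ fetches correctly and does not abort. Then
$$\nu(v,s,\lambda)\le B2^{-\lambda}\qquad(\ell_{s-1}\le\lambda\le\Lambda).\tag{2}$$
This is trivial if $B2^{-\lambda}\ge1$. Otherwise $G(v,s,\lambda)\setminus v$ is covered by fewer than $n$ tested sets, each of mass below $B2^{-\lambda}/n$. At level $\ell_s+\sigma$, the bound (2) is at most $\mu_s/40$.

We prove by induction that, on reaching line 3, we have $v\subseteq E_{s-1}$ and $p(v)\ge\mu_s/5$, and that $E_s$ is an $s$-handle for $v$ unless $v$ is the root. This holds initially. Given the hypothesis, line 3 fetches correctly. If it does not abort, (2) makes the new $G_s$ an $s$-handle for $v$. The fetches in lines 8 and 10 are therefore correct too.

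After line 4, and after each execution of line 8, the definitions and (2) give
$$vb\subseteq E_s\subseteq E_{s-1},\qquad p(E_s\setminus vb)\le\mu_s/40 .$$
An answer no in line 6 implies $p(E_s)<2\mu_s$. This gives (a), since a record is never rewritten after its stage ends. If $s=k$, it also gives $p(vb)\le\epsilon/2$. An answer yes implies $p(vb)>\mu_s/4-\mu_s/40>\mu_s/5$, which completes the induction. Part (c) now follows from (2) and $\mu_k>\epsilon/8$.

Finally, suppose $v_{\le j}$ was processed by line 3 in stage $r$. The earlier records were then final and had depth below $j$. Record $r$ now describes the last node processed by line 3 in stage $r$, and that node extends $v_{\le j}$. Hence $s(j)=r$, and $G_r$ is an $r$-handle for $u_r$. So the fetches in Compare are correct, and (b) follows from the induction hypothesis and (2). ∎

**Lemma 3.** *Let $C_0=0$, and suppose the increments of $(C_t)$ have conditional mean $a$ and conditional second moment at most $V$. Let $|a|\ge a_0>0$ and $K\ge8000V/a_0$. Stop when $|C_t|\ge K$, or at an independent geometric time $\tau$ of mean $T_1=20K/a_0$, whichever comes first. The stopped value has the sign of $a$ with probability at least $17/20$.*

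*Proof.* Assume $a>0$. Each of the events $\tau<T_1/20$ and $\tau>20T_1$ has probability at most $1/20$. Kolmogorov's maximal inequality for martingales gives
$$\Pr\Big[\max_{t\le20T_1}|C_t-at|\ge K\Big]\le\frac{20T_1V}{K^2}\le\frac1{20}.$$
Outside these three events, $C_t>-K$ for all $t\le\tau$, and $C_\tau>a_0T_1/20-K=0$. ∎

**Lemma 4.** *In the corrected run, each call of Compare is faulty with conditional probability at most $e^{-m/18}$.*

*Proof.* Consider one vote with the clipping removed, stopping when $|C|\ge K$ at the end of a round. This does not change the vote. Indeed, rounding stays within $[-K,K]$, and all later increments in the same round have one sign.

Fix $j\in J$ and let $r=s(j)$. The signed masses of the sets $D(j,\lambda)$ sum to
$$p\{x\in G(v_{\le j},r,L):x_{j+1}=0\}.$$
By Lemma 2(b), this is within $B2^{-L}$ of $p(v_{\le j}0)$. Let $Z$ be the total signed mass over $j\in J$. By (1),
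$$|Z-A(v1)|\le nB2^{-L}\le\epsilon/4 .$$

Each mass $q=p(D(j,\lambda))$ is at most $2B2^{-\lambda}$. For $\lambda=\ell_{r-1}$ this follows from Lemma 2(a). For larger $\lambda$, the set $D(j,\lambda)$ avoids $v_{\le j}$, so $q\le\nu(v_{\le j},r,\lambda-1)$.

Suppose step 3 is carried out for $(j,\lambda)$, and let $H$ count the items that fall in $D(j,\lambda)$. The number of items examined is geometric with mean $2^\lambda$, so
$$\mathbf E H=2^\lambda q,\qquad \mathbf E H^2\le2\cdot4^\lambda q^2+2^\lambda q\le8B^2+2B .$$
The rounding error has mean zero, has magnitude at most $2^\lambda$, and is independent of $H$. The change in $C$ thus has mean $\pm4^\lambda q$ and second moment at most $10B^24^\lambda$. For $j\notin J$ only the rounding occurs.

Step 3 is carried out with probability $4^{-\lambda}$. Hence, whatever the past, one round has mean $(Z-\phi)/Q$ and second moment at most $V=10B^2$.

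If $|A(v1)-\phi|>\epsilon/2$, this mean has the sign of $A(v1)-\phi$ and magnitude at least $a_0=\epsilon/(4Q)$. The choice of $L$ ensures $K\ge8000V/a_0$. By Lemma 3, each vote is right with probability at least $17/20$. The votes are independent, so Hoeffding's inequality finishes the proof. ∎

Call an attempt *clean* if no call of Heavy or Compare in it is faulty.

**Lemma 5.** *There is an integer $T_0=\epsilon^{-2-2^{1-k}}B^{O(1)}$ such that, for every $p$ and every table:*

*(a) the corrected run reads at most $T_0$ items in expectation;*

*(b) the attempt is clean with probability at least $1-\beta/1000$;*

*(c) the attempt outputs a value that is not an $\epsilon$-quantile with probability at most $\beta/500$.*

*Proof.* (a) Outside Compare there are $B^{O(1)}$ calls of Heavy, each with threshold at least $2^{-L^*}$. They read $\epsilon^{-2}B^{O(1)}$ items in expectation. Line 11 reads at most $40/\epsilon$ in expectation.

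Inside Compare, the expected total number of rounds is at most $nmT_1=\epsilon^{-2}B^{O(1)}$. A round that chooses an eligible pair $(j,\lambda)$, with $r=s(j)$, reads at most
$$1+4^{-\lambda}\big(10m(L+1)/\mu_r+2^\lambda\big)$$
items in expectation. Other rounds read one item. Since $\lambda\ge\ell_{r-1}$, we have $4^{-\lambda}/\mu_r\le2^{\ell_r-2\ell_{r-1}}$. This is at most 1 for $r\ge2$. For $r=1$ it equals $2^{\ell_1}\le16\epsilon^{-2^{1-k}}$.

(b) Every call of Heavy reads an item, so the corrected run makes at most $T_0$ such calls in expectation. It also makes at most $n$ calls of Compare. A fault therefore has probability at most $(T_0+n)e^{-m/18}$. The bound $T_0$ is a fixed polynomial in $N$, $B$ and $m$, and $\beta\ge1/N$. So this probability is at most $\beta/1000$ when $c_1$ is large.

(c) The root is valid, so in a clean attempt the final child $vb$ is valid. It is a leaf or has mass at most $\epsilon/2$, so its least value is an $\epsilon$-quantile. Capping at $N$ preserves this. In the corrected run, the item chosen in line 11 lies outside $v$ with probability at most $B2^{-L^*}/p(v)\le40\beta/10^6$. Adding the bound from (b) proves the claim. ∎

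Thus a poor table can cause aborts, but it cannot make a wrong output likely. Call a table *good* for $p$ if, with this table, the event that the attempt is clean and aborts has probability at most $1/2$.

**Lemma 6.** *Let $B=c_2n^3$ for a large constant $c_2$. For every $p$, a random table is good with probability at least $3/4$.*

*Proof.* Follow the corrected run, revealing each hash function when it is first used. The sum $s+|v|$ increases by one between consecutive calls of Record. Hence there are at most $2n$ such calls, and each reveals a function $h_{s,|v|}$ independent of $v$ and $E_{s-1}$. Pairwise independence and Lemma 2(a) give, conditionally on the past,
$$\mathbf E\,\nu(v,s,\lambda)\le p(E_{s-1})\,2^{-(\lambda-\ell_{s-1})}\le2\cdot2^{-\lambda}.$$
Neither this call nor a later check of $(v,s)$ in line 10 can abort if
$$\nu(v,s,\lambda)\le B2^{-\lambda}/(8n)\qquad\text{for all }\ell_{s-1}\le\lambda\le L^*.\tag{3}$$
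By Markov's inequality and a union bound, the run aborts with probability at most $2n(L^*+1)\cdot16n/B\le1/8$. A second application of Markov's inequality, over the table, proves the lemma. ∎

**Theorem 1.** *Let $1/N\le\epsilon\le\beta\le1/4$ and $1\le k\le n+1$. Run Frugal-Hash with $B=c_2n^3$, $\gamma=0$, and $R=\lceil8\ln(2/\beta)\rceil$ independent random tables. It uses $n^{O(1)}$ shared random bits and has*
$$N+\epsilon^{-2}n^{O(k)}$$
*states. For every distribution $p$, with probability at least $1-\beta$, its estimate is an $\epsilon$-quantile at all times*
$$t\ge T=\epsilon^{-2-2^{1-k}}n^{O(1)}.$$

*Proof.* Lemma 1 gives the number of states. By Lemma 6 and Hoeffding's inequality, at least half the tables are good, except with probability $e^{-R/8}\le\beta/2$. Fix such tables.

With a good table and no timeout, an attempt produces an output within $16T_0$ items with probability at least $1-\frac12-\frac1{16}-\frac\beta{1000}>\frac25$. A timeout occurs in that period with probability at most $1/10$. So each attempt produces an output within $16T_0$ items with probability at least $\frac12\cdot\frac25\cdot\frac9{10}>\frac16$. The expected number of attempts is at most 6. By Lemma 5(c), the eventual output is wrong with probability at most $6\beta/500$.

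From any working state, an output or a new attempt occurs within $160T_0$ items with probability at least $1-1/e>1/2$. Each block of $176T_0$ items therefore ends the search with conditional probability at least $1/12$. After $\lceil12\ln(4/\beta)\rceil$ blocks, the search is unfinished with probability at most $\beta/4$.

The three failure probabilities sum to less than $\beta$, and an output state is never left. ∎

**Corollary 1.** *For large $N$, $N+o(N)$ states suffice for error $\epsilon$ and any failure probability $\beta\in[\epsilon,1/4]$ in each of the following cases.*

*(a) $\epsilon\ge N^{-1/2}\log^cN$, with $T=\tilde O(\epsilon^{-2-\eta})$. Here $\eta>0$ is any constant and $c=c(\eta)$.*

*(b) $\epsilon\ge N^{-1/2}2^{c(\log\log N)^2}$, with $T=\tilde O(\epsilon^{-2})$. Here $c$ is an absolute constant.*

*Proof.* For (a), take a constant $k$ with $2^{1-k}\le\eta$. For (b), take $k=1+\lceil\log_2\ell\rceil$. Then $\epsilon^{-2^{1-k}}\le2$ and $n^{O(k)}=2^{O((\log\log N)^2)}$. ∎

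### 4.3 Stability

For a fixed distribution, Theorem 1 holds at all later times simultaneously. Frugal-1U also adapts when the distribution changes. Refreshes give Frugal-Hash the same property.

**Theorem 2.** *In Theorem 1, take $\gamma=\beta/T$ instead. Suppose the algorithm is in an arbitrary state, and all further items are independent samples from a fixed distribution $p$. For every $t\ge(T/\beta)\ln(1/\beta)$, the estimate after $t$ further items is an $\epsilon$-quantile of $p$ with probability at least $1-3\beta$.*

*Proof.* The probability of no refresh during these items is at most $e^{-\gamma t}\le\beta$. The probability of a refresh during the last $T$ items is at most $\gamma T=\beta$. Refresh times are independent of the tables, the items and the other coins. Conditional on these times, the run after the last refresh is a run with $\gamma=0$ from the start state, so Theorem 1 applies to it. ∎

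### 4.4 Optimality

The next proof adapts the Markov chain tree method of Leighton and Rivest [3]. See also Jain and Tyagi [4] for the exponential-family view of that method.

**Theorem 3.** *Let $\phi=1/2$ and $3/N\le\epsilon\le1/100$. Suppose an algorithm has $S$ states and any amount of shared randomness. Suppose that, for every $p$ and every $t\ge T$, it reports an $\epsilon$-quantile at time $t$ with probability at least $3/4$. Then*
$$S\ge\max\{3N/4,\ \epsilon^{-2}/8100\}\qquad\text{and}\qquad T=\Omega(\epsilon^{-2}).$$
*The two bounds in terms of $\epsilon$ hold even under the promise $\delta\le3/N$.*

*Proof.* Once the shared randomness is fixed, there are at most $S$ possible estimates. On a uniformly chosen point mass, the success probability is thus at most $S/N$. This gives $S\ge3N/4$.

Let $H=\lfloor N/2\rfloor$, so that $1/H\le3/N\le\epsilon$. For $\theta\in[0.6,0.8]$, let $p_\theta$ spread mass $\theta$ uniformly on $\{1,\dots,H\}$ and mass $1-\theta$ uniformly on $\{H+1,\dots,2H\}$. Any $\epsilon$-quantile $x$ of $p_\theta$ satisfies $|\theta x/H-1/2|\le2\epsilon$ and $x/H\ge0.49$. Hence the parameters
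$$\theta_j=0.6+9\epsilon j,\qquad 0\le j\le I=\lfloor1/(45\epsilon)\rfloor,$$
have disjoint sets of $\epsilon$-quantiles. Adjacent distributions have Kullback–Leibler divergence $O(\epsilon^2)$, so Pinsker's inequality gives $T=\Omega(\epsilon^{-2})$.

Now observe the algorithm at an independent random time, equal to $t\ge0$ with probability $\alpha(1-\alpha)^t$. For small $\alpha>0$, it succeeds with probability at least $0.7$ for every $\theta$.

Fix the shared randomness, and let $\pi_\theta$ be the law of the observed state. It is the stationary law of the chain that restarts from the initial law with probability $\alpha$ and otherwise processes an item. This chain is irreducible on its $S'\le S$ reachable states, which do not depend on $\theta$. Its transition probabilities are linear forms in $\theta$ and $1-\theta$ with nonnegative coefficients.

The Markov chain tree theorem [3] states that the stationary probability of $y$ in an irreducible chain is proportional to the total weight of the spanning trees directed towards $y$. The weight of a tree is the product of its transition probabilities. Therefore $\pi_\theta$ is the first marginal of a law
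$$P_\theta(y,i)\propto c_{y,i}e^{\xi i},\qquad \xi=\ln\frac\theta{1-\theta},\qquad 0\le i<S',$$
where the coefficients $c_{y,i}\ge0$ do not depend on $\theta$.

Let $e_j\in[0,S]$ be the mean of $i$ under $P_{\theta_j}$. The two Kullback–Leibler divergences between $P_{\theta_j}$ and $P_{\theta_{j+1}}$ sum to $(\xi_{j+1}-\xi_j)(e_{j+1}-e_j)$, and $0<\xi_{j+1}-\xi_j<57\epsilon$. Let $\Delta_j$ be the total variation distance between $\pi_{\theta_j}$ and $\pi_{\theta_{j+1}}$. Pinsker's inequality and telescoping give
$$4\sum_{j<I}\Delta_j^2\le57\epsilon S .$$
Averaged over the shared randomness, each $\Delta_j$ is at least $0.7-0.3=0.4$. By Jensen's inequality, $0.64\,I\le57\epsilon S$. Since $I\ge1/(90\epsilon)$, the bound on $S$ follows. ∎

## 5 Algorithm Extensions

### 5.1 Exactly 1 Unit of Memory

The algorithms of Corollary 1 fit in one word and one bit. The extra bit can be removed, so that the stored value is itself the estimate, as in Frugal-1U.

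Choose a shared, uniformly random cyclic interval of $W<N$ values, and use these values to encode the working states. If an output would fall in this interval, restart instead. The first output is independent of the interval, so it falls there with probability $W/N$. Theorem 1, and hence Theorem 2, therefore holds with exactly $N$ states and additional failure probability $W/N$. In Corollary 1 this addition is $o(1)$.

### 5.2 No Shared Randomness

We now fix one list of tables that works for every distribution, in the manner of Newman [21].

**Theorem 4.** *For each constant $k$, Theorems 1 and 2 hold without shared randomness, with $N+\tilde O(\beta^{-1}\epsilon^{-3})$ states and $T=\tilde O(\epsilon^{-2-2^{1-k}})$. In particular, for constant $\beta$, $N+o(N)$ states give error $\tilde O(N^{-1/3})$ on every distribution.*

*Proof.* Take $B=c_3n^{k+2}$, with $c_3$ large in terms of $k$. By Lemma 1 and the proof of Theorem 1, it suffices to find $R=O(n2^{L^*})$ tables such that, for every $p$, at least half are good.

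A *profile* consists of a stage $s$, depths $d_1\le\dots\le d_s<n$, and a node $w$ of depth $d_s+1$. Put $v=w_{\le d_s}$. For $r<s$, let record $r$ describe $w_{\le d_r}$ with bit $w_{d_r+1}$. A profile and a table then determine $E_1,\dots,E_{s-1}$ and all buckets $G(v,s,\lambda)$.

Draw $R$ independent random tables. For a profile, a level $\lambda$ and a value $x$, let $q$ be the probability that $x\in G(v,s,\lambda)\setminus v$ under one random table. Let $Y$ count the drawn tables for which this happens. Since $\mathbf E\,2^Y\le e^{Rq}$,
$$\Pr\big[Y/R>2q+2^{-L^*}\big]\le2^{-R2^{-L^*}}.$$
There are $2^{O(n)}$ such triples. So some list of $R=O(n2^{L^*})$ tables has $Y/R\le2q+2^{-L^*}$ for all of them. Fix this list, which does not depend on $p$.

Given $p$, call a profile *relevant* if $v$ is valid, $p(v)>\epsilon/40$, and $p(w_{\le d_r+1})\le2\mu_r$ for all $r<s$. By Lemma 2, every call of Check in a clean attempt is described by a relevant profile.

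At one depth, the intervals $[A(v),A(v)+p(v)]$ have disjoint interiors. Those of valid nodes meet $[\phi-\epsilon/2,\phi+\epsilon/2]$, so at most 42 of them are longer than $\epsilon/40$. Hence there are at most $84kn^k$ relevant profiles.

For a relevant profile and a random table, induction on $r<s$ gives
$$\mathbf E\,p(E_r)\le2\mu_r+2^{-(\ell_r-\ell_{r-1}+\sigma)}\,\mathbf E\,p(E_{r-1})\le3\mu_r .$$
Thus $\mathbf E\,\nu(v,s,\lambda)\le3\cdot2^{-\lambda}$. Weighting the bounds on $Y/R$ by $p(x)$ shows that the average noise over the fixed list is at most $7\cdot2^{-\lambda}$.

By Markov's inequality, the fraction of tables violating (3) for some relevant profile is at most
$$84kn^k(L^*+1)\cdot56n/B\le1/2 .$$
With any other table, a clean attempt never aborts, so that table is good. ∎

### 5.3 Distributions with Small Point Masses

When $\delta<N^{-2/3}$, the error $\sqrt\delta$ of [1] is smaller than that of Theorem 4. If a bound $\delta$ is known, plain binary search attains this error up to logarithms, without shared randomness and with no dependence on $M$.

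**Proposition 1.** *Suppose all point masses are at most a known $\delta\le\epsilon/2$. Then Theorems 1 and 2 hold without shared randomness, with $N+O(N\delta n^2/\epsilon^2)$ states and $T=\tilde O(\epsilon^{-2})$.*

*Proof.* Store $v$ explicitly, and output its least value on reaching depth $n-\lfloor\log_2(\epsilon/(2\delta))\rfloor$. Nodes at that depth have mass at most $\epsilon/2$, and only $O(N\delta/\epsilon)$ nodes can occur.

In each round of a vote, read one item and add 1 to $C$ if it lies to the left of $v1$. Independently subtract 1 with probability $\phi$. Lemma 3 applies with $V=1$, $a_0=\epsilon/2$ and $K=\lceil16000/\epsilon\rceil$. A majority of $O(n)$ votes multiplies the number of states by $O(n^2)$. It gives the guarantees of Lemma 5 with $T_0=O(n^2/\epsilon^2)$. There are no aborts, and the proofs of Theorems 1 and 2 apply. ∎

Taking $\epsilon=n^2\sqrt\delta$, when this is at most $\beta$, gives $N+o(N)$ states and time $\tilde O(1/\delta)$, in place of $M|\log\beta|/\delta$.

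## 6 Related Work and Algorithms to Compare

### 6.1 Frugal and Recursive Estimators

The closest work is [1]. Besides Frugal-1U, it proposes a two-word variant, which it evaluates only experimentally. Later work gives differentially private versions [12], multiplicative updates [13], and tail bounds for averaged stochastic gradient descent under smooth densities [14]. We know of no earlier algorithm with $O(N)$ states whose error tends to zero for all distributions as $N$ grows.

### 6.2 Summaries and Selection Algorithms

Quantile summaries [9, 10, 11] handle adversarial streams and answer all quantile queries, but use on the order of $1/\epsilon$ words or more. Selection algorithms for random-order streams use a constant or logarithmic number of words [6, 7, 8]. They hold full stream items together with counters, so they do not fit in one word.

### 6.3 Finite-Memory Inference and Borrowed Techniques

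Our model is the time-invariant model surveyed in [5]. Testing a coin with a bounded counter, and leaving decision states only rarely, go back to Hellman and Cover [2]. Combining such a test with noisy binary search [15] gives the baseline of about $N/\epsilon$ states. Leighton and Rivest [3] showed that estimating a coin's bias to mean squared error $\epsilon^2$ takes $\Theta(\epsilon^{-2})$ states. Theorem 1 says that a quantile costs about the same, plus the $N$ states needed to write the answer.

Several of our ingredients are known. Hashing prefixes in order to compare numbers appears in Nisan [16]. Replacing identifiers by fingerprints is common in streaming; see, for example, [17]. The telescoping sum with rarely sampled fine levels follows multilevel Monte Carlo [18] and its randomized form [19]. Randomized coarse counters go back to Morris [20].

Our contribution is to run the whole search on a name that is read back from the stream, and to let the counter and the fingerprints occupy the same bits.

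## 7 Conclusions and Future Directions

With shared hash functions, one unit of memory gives rank error $\tilde O(N^{-1/2})$ on every distribution, and this is optimal up to logarithmic factors. The convergence time is nearly that of an algorithm that stores the whole stream.

These results are asymptotic. The constants and logarithmic factors are large, and we report no experiments. On nearly uniform distributions, the error bound of Frugal-1U remains smaller by logarithmic factors. Our guarantees also require $\beta\ge\epsilon$, and recovery after a change costs an extra factor of about $1/\beta$.

Two questions remain open. Can the logarithmic factors be removed? And can error $\tilde O(N^{-1/2})$ be reached on all distributions without shared randomness, where we obtain $\tilde O(N^{-1/3})$ from a non-explicit list of tables?

## References

[1] Q. Ma, S. Muthukrishnan, M. Sandler. Frugal streaming for estimating quantiles: One (or two) memory suffices. arXiv:1407.1121, 2014.

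[2] M. Hellman, T. Cover. Learning with finite memory. *Ann. Math. Statist.* 41, 1970.

[3] F. T. Leighton, R. Rivest. Estimating a probability using finite memory. *IEEE Trans. Inform. Theory* 32(6), 1986.

[4] A. Jain, H. Tyagi. Effective memory shrinkage in estimation. ISIT, 2018.

[5] T. Berg, O. Ordentlich, O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225.

[6] S. Guha, A. McGregor. Stream order and order statistics: Quantile estimation in random-order streams. *SIAM J. Comput.* 38, 2009.

[7] A. McGregor, P. Valiant. The shifting sands algorithm. SODA, 2012.

[8] M. Qiao, W. Zhang. Optimal $k$-secretary with logarithmic memory. arXiv:2502.09834.

[9] M. Greenwald, S. Khanna. Space-efficient online computation of quantile summaries. SIGMOD, 2001.

[10] Z. Karnin, K. Lang, E. Liberty. Optimal quantile approximation in streams. FOCS, 2016.

[11] M. Gupta, M. Singhal, H. Wu. Optimal quantile estimation: Beyond the comparison model. FOCS, 2024.

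[12] M. Cafaro, A. Coluccia, I. Epicoco, M. Pulimeno. Differentially-private frugal estimation of quantiles. arXiv:2502.20207.

[13] A. Yazidi, H. Hammer. Multiplicative update methods for incremental quantile estimation. *IEEE Trans. Cybernetics*, 2019.

[14] L. Chen, G. Keilbar, W. B. Wu. Recursive quantile estimation: Non-asymptotic confidence bounds. *JMLR* 24(91), 2023.

[15] R. Karp, R. Kleinberg. Noisy binary search and its applications. SODA, 2007.

[16] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[17] R. Ben Basat, G. Einziger, M. Mitzenmacher, S. Vargaftik. Faster and more accurate measurement through additive-error counters. arXiv:2004.10332.

[18] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.

[19] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.

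[20] R. Morris. Counting large numbers of events in small registers. *Comm. ACM* 21, 1978.

[21] I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.* 39, 1991.
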